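# ECHO: The Energy Cost of Wireless Distributed Optimization with Stale Channel Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent over-the-air aggregation requires workers to know their channels before they transmit. Under fast fading they do not. The standard remedy, energy detection, spends order $d/\varepsilon^2$ energy and channel uses to average $d$-dimensional vectors to accuracy $\varepsilon$. We show that both costs fall sharply if each worker learns its own fading coefficient *after* using it, even when that coefficient is independent of all later ones and the server never learns it. Our scheme, ECHO, applies error feedback to the fading itself.

With $k\ge1/\varepsilon$ workers, the least total energy for averaging is $\Theta(d/\varepsilon)$. For minimizing an average of Lipschitz convex functions it is $d\,\varepsilon^{-1-o(1)}$. We also determine the number of channel uses up to constant factors. It is $\Theta(d\log(1/\varepsilon))$ with many workers and polynomial energy, and $\Theta\big(d\log(1/\varepsilon)\log k/\log(1+P\log k)\big)$ at high accuracy and power $1\le P\le k^{O(1)}$. All lower bounds hold for arbitrary nonlinear codes with feedback.

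## 1. Introduction

Distributed training repeatedly averages vectors held by different workers. A wireless channel can compute such an average in transit, because simultaneous signals add up (Nazer & Gastpar, 2007). Makkuva et al. (2024) combine this with low-rank compression and error feedback in LASER, and measure success by the power needed to reach a target accuracy.

The signals add up correctly only if each worker compensates for its channel. Under fast fading, the server instead receives a sum with unpredictable zero-mean weights. Makkuva et al. leave fast fading without channel state information (CSI) as an open direction. Single-antenna schemes for this setting encode values in signal energies and repeat the transmission about $1/\varepsilon^2$ times.

A worker that cannot predict its channel may still measure it afterwards, for instance from a downlink pilot shared by all workers. This knowledge is local and useless for prediction.

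*What does distributed optimization cost when nobody knows the current channel and each worker knows only its own past?*

We answer this question with ECHO (**E**rror feedback for **CH**annels that are **O**utdated) and matching lower bounds.

- **Energy of averaging.** We determine it up to a constant for every $k$ and every small $\varepsilon$. For $k\ge1/\varepsilon$ it is $\Theta(d/\varepsilon)$. Giving the server all CSI and the workers all past CSI does not reduce this order (Theorem 1).
- **Energy of optimization.** Lipschitz convex optimization costs essentially as much as one average, $d\,\varepsilon^{-1-o(1)}$. For smooth non-convex losses, gradient descent keeps its noiseless iteration count with polylogarithmic amortized energy per coordinate and iteration, summed over all workers (Theorem 2).
- **Channel uses.** Their number falls from $d/\varepsilon^2$ to $d\log(1/\varepsilon)$. We prove tight bounds at finite power (Theorem 3).

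| Knowledge of a worker | Channel uses | Total energy |
|---|---|---|
| Current channel (known scheme) | $1$ | $O(1/(k\varepsilon^2))$ |
| None (known scheme) | $O(1/\varepsilon^2)$ | $O(1/\varepsilon^2)$ |
| Own past channel (this paper) | $\Theta(\log(1/\varepsilon))$ | $\Theta(1/\varepsilon)$ |

*Table 1. Cost per coordinate of averaging to accuracy $\varepsilon\ge2/\sqrt k$. In the last row, the bound on channel uses assumes polynomial energy. One protocol attains both entries up to a factor $(\log\log(1/\varepsilon))^2$ in channel uses.*

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is the unit ball of $\mathbb R^d$. A bar denotes an average over workers. We write $[x]\in[-\frac12,\frac12)$ for $x$ modulo $1$, and $\mathsf h$ for differential entropy. Constants $c,C>0$ are universal unless stated otherwise.

## 2. Background

**Distributed optimization.** Each of $k\ge2$ workers knows a convex $1$-Lipschitz function $f_i:\mathbb R^d\to\mathbb R$. Let $f=\frac1k\sum_if_i$. A protocol *$\varepsilon$-optimizes* if, for all such functions, the server outputs $\hat\theta\in\mathbb B$ with $\mathbb Ef(\hat\theta)-\min_{\mathbb B}f\le\varepsilon$.

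**Averaging.** Worker $i$ holds $a_i\in[-1,1]^d$. A protocol *$\varepsilon$-averages* if, for all inputs, its output satisfies $\mathbb E\|\hat a-\bar a\|^2\le d\varepsilon^2$.

**Communication model.** In slot $t=1,\dots,T$, worker $i$ sends $x_{t,i}\in\mathbb R$ and the server receives
$$Y_t=\sum_{i=1}^kh_{t,i}\,x_{t,i}+Z_t .$$
All $h_{t,i}$ and $Z_t$ are independent standard Gaussians.

The symbol $x_{t,i}$ may depend on the worker's data, its own past coefficients $h_{<t,i}$, the past outputs $Y_{<t}$, and shared randomness. Dependence on $Y_{<t}$ models a noiseless downlink, as in LASER. The server sees only $Y$ and the shared randomness. The *energy* of a protocol is the supremum over inputs of $\sum_{t,i}\mathbb Ex_{t,i}^2$.

In an *informed* protocol, the server also knows all coefficients and every worker knows all past coefficients. We use this larger class only in lower bounds.

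**Baselines.** With current CSI, sending $\sqrt p\,h_ia_i$ gives an unbiased estimate of $\bar a$ with variance at most $2/k+1/(k^2p)$. With no CSI, sending $\sqrt{(1+a_i)/k}$ makes $Y^2-2$ an unbiased estimate with variance $\Theta(1)$. These give the first two rows of Table 1.

## 3. ECHO: error feedback on the fading

Suppose a worker owes the server an amount $e$ and sends $ue$. The server receives $hue$. Once the worker learns $h$, it knows that it still owes $e(1-uh)$.

This looks like a useless compressor. The debt keeps its mean and grows in mean square, so the usual contraction assumption of error feedback fails. However, for small $u>0$,
$$\mathbb E|1-uh|^{1/2}<1 .$$
Every debt therefore vanishes exponentially fast with high probability. After $O(\log k)$ slots, all $k$ workers have paid simultaneously.

The mean of the debt is carried by rare paths on which it grows large. We cut these paths off by working modulo $1$, so that an integer debt is forgiven. A continuous martingale started at a small $\alpha$ and stopped at the integers has variance about $|\alpha|$. This suggests that delivering $\alpha$ should cost energy of order $|\alpha|$. Taking $\alpha_i=a_i/(k\varepsilon)$ then gives total energy $1/\varepsilon$.

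### 3.1 Algorithm

Let $\operatorname{clip}(e,\beta)=\operatorname{sign}(e)\min\{|e|,\beta\}$.

> **Algorithm 1: ECHO**
>
> **Input:** numbers $\alpha_1,\dots,\alpha_k$, and a public schedule of step sizes $u_s$, caps $\beta_s$ and gains $A_s$.
>
> 1. Worker $i$ sets $e_i\leftarrow[\alpha_i]$.
> 2. In each slot $s$, worker $i$
>    - computes $p_i=u_s\operatorname{clip}(e_i,\beta_s)$ and sends $A_sp_i$;
>    - learns $h_{s,i}$ and sets $e_i\leftarrow[e_i-h_{s,i}p_i]$.
> 3. The server outputs $W=\sum_sY_s/A_s$.

By telescoping, the final debts satisfy
$$W\equiv\sum_i\alpha_i-\sum_ie_i+\sum_sZ_s/A_s\pmod 1. \tag{1}$$

**Power schedule.** The caps start small and double. This concentrates the energy in a few slots, so that the other slots can use high gains and add little noise.

**From residues to averages.** We run ECHO on several public multiples of the $a_i$. The server recovers $\bar a$ from the residues, working from coarse to fine scales.

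### 3.2 Theoretical results

Define
$$n=\min\{k,1/\varepsilon\},\qquad b=1+\log\frac1{n\varepsilon}.$$

**Theorem 1 (Energy of averaging).** *Let $\varepsilon\le1/15$.*

*(i) Every informed protocol that $\varepsilon$-averages has energy at least $c\,dnb$.*

*(ii) For every $\gamma\in(0,\frac12]$, some protocol $\varepsilon$-averages with energy at most $Cd\,n^{1+\gamma}b$ in at most $Cd\,b\log n\,\log^2(1/\gamma)$ slots. It does not use the downlink.*

Taking $\gamma=1/(2+\log n)$ shows that the least energy is $\Theta(dnb)$. This equals $\Theta(d/\varepsilon)$ when $k\ge1/\varepsilon$.

**Theorem 2 (Energy of optimization).** *Let $\varepsilon\le1/15$ and $\Lambda=\log(1/\varepsilon)$.*

*(i) Every informed protocol that $\varepsilon$-optimizes has energy at least $c\,d\min\{k,1/\varepsilon\}$.*

*(ii) For every $k$, some protocol $\varepsilon$-optimizes with energy at most*
$$\frac d\varepsilon\,\exp\big(C\sqrt\Lambda\,\log\Lambda\big).$$
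*Its number of slots is at most this bound times $C\log^2k$.*

*(iii) Suppose instead that the $f_i$ are possibly non-convex, with $L$-Lipschitz gradients, $\|\nabla f_i(\theta_0)\|\le G$, and $f(\theta_0)-\inf f\le\Delta_0$. Let $N=\lceil8L\Delta_0/\varepsilon^2\rceil$. Gradient descent with ECHO achieves $\frac1N\sum_{t<N}\mathbb E\|\nabla f(\theta_t)\|^2\le\varepsilon^2$ with energy at most $Cd\,(N+G/\varepsilon)\log^2(2N)$. Here the number of slots may depend on $Y$.*

**Theorem 3 (Channel uses).** *Fix $B>1$, and let constants depend on $B$. Let $T^\star$ be the least number of slots needed to $\varepsilon$-average.*

*(i) If $(5k)^{-2}\le\varepsilon\le\varepsilon_0(B)$ and the energy budget is $d\varepsilon^{-B}$, then $T^\star=\Theta(d\log(1/\varepsilon))$.*

*(ii) If $\varepsilon\le(5k)^{-2}$ and the energy budget for $T$ slots is $kPT$, where $1\le P\le k^B$, then*
$$T^\star=\Theta\left(\frac{d\,\log(1/\varepsilon)\,\log k}{\log(1+P\log k)}\right).$$

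**The price of staleness.** Part (ii) has the form of Shannon's formula for power $P$ and a bandwidth reduced by the factor $\log k$. At constant power, the computation rate is $\Theta(\log\log k/\log k)$ bits of the average per slot.

*Proof sketch.* Unknown zero-mean fading prevents a cluster of workers from beamforming, so the information it conveys is at most half its energy. About $n$ clusters must each influence the output, which gives the energy lower bounds.

For Theorem 2(ii), we nest proximal iterations. Frequent inner steps average differences coarsely, and rare outer steps average them precisely. Every level costs about $d/\varepsilon$.

For Theorem 3, fading makes the signal of a group smooth at most of the $\Theta(\log k)$ relevant scales. A suitable sum of such groups then masks an individual worker almost as Gaussian noise would. Full proofs are in the appendix.

## 4. Discussion

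**Other channels.** The upper bounds apply to complex Rayleigh fading: send real symbols and keep the real part of the output. The averaging protocol treats coordinates separately. By interleaving them, it also tolerates a CSI delay of up to $d$ slots, or one fading coefficient per transmitted $d$-vector.

**Compression.** Theorem 1 applies to any averaging step. In particular, the low-rank factors used by LASER can be averaged with $d$ replaced by their number of entries.

**Related work. (i) Over-the-air computation.** Şahin & Yang (2023) survey the area. Jeon & Jung (2015) obtain non-vanishing computation rates, and Dong et al. (2026) study degrees of freedom, both with current CSI. Energy detection is studied by Goldenbaum & Stańczak (2013) and recently by Dahl et al. (2026), Chen & Bozorgasl (2026) and Wen et al. (2026). Hellström et al. (2021) retransmit over a static channel to reduce noise. Delayed local CSI appears in online federated learning in arXiv:2501.05637. We know of no earlier scheme in our model with energy $o(d/\varepsilon^2)$ for $k\ge1/\varepsilon^2$.

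**(ii) Limits of optimization.** The lower bound of Jha et al. (2021) implies energy $\Omega(d/\varepsilon^2)$ for a transmitter that encodes one stochastic gradient at a time. Our workers have memory and can evaluate proximal maps, so that bound does not apply.

**(iii) Stale information.** Maddah-Ali & Tse (2012) discovered that completely stale CSI increases the degrees of freedom of the broadcast channel. Their scheme uses global past CSI and informed receivers. The contraction of a fractional moment under a random gain is an instance of the control capacity of Ranade & Sahai (2017).

**(iv) Borrowed tools.** We use error feedback (Seide et al., 2014), modular computation (Nazer & Gastpar, 2007), analog codes on a torus (Vaishampayan & Costa, 2003), and coarse-to-fine phase estimation (Higgins et al., 2009). The optimizers use inexact proximal steps (Rockafellar, 1976; Lin et al., 2015) and tree aggregation (Dwork et al., 2010). Our converse adapts the data-processing proof of the Fisher information inequality (Zamir, 1998). Its choice of scales is in the spirit of Hochman (2014).

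## 5. Conclusion

Local, completely stale channel knowledge suffices for averaging and convex optimization at energy essentially $d/\varepsilon$. No code does better when $k\ge1/\varepsilon$.

The results have several limits. The constants are large, energy is constrained in expectation, and past coefficients are learned exactly. Theorem 2(ii) leaves a subpolynomial gap, and we do not claim that Theorem 2(iii) is optimal. The lower bounds of Theorem 3 are proved only for a server without CSI.

---

# Appendix

**Organization.** App. A lists standard facts. App. B states the technical lemmas. App. C proves the theorems, and App. D proves the lemmas. All information quantities are conditioned on the shared randomness. For lower bounds, private randomness can be made shared without loss.

## A. Toolbox

**(F1)** If $X_1,\dots,X_j$ are independent and $S$ is a uniformly random $s$-subset, then $I(X_S;Y\mid S)\le\frac sjI(X;Y)$. Indeed, the terms of the chain rule in a random order are nondecreasing on average.

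**(F2)** The total correlation of $X_1,\dots,X_m$ given $\mathcal C$ is the expected divergence of their conditional joint law from the product of its marginals. It does not increase when each $X_l$ is processed separately given $\mathcal C$. If the $X_l$ are independent, it is at most $I(X_1,\dots,X_m;\mathcal C)$.

**(F3)** If $G$ is Gaussian and independent of $X$, then $\tau\mapsto\mathsf h(X+\sqrt\tau G)$ is nondecreasing and concave.

**(F4)** There is a $d\times2d$ matrix $U$ of operator norm at most $1$ such that every $g\in\mathbb R^d$ equals $Uw$ for some $w$ with $\|w\|_\infty\le C\|g\|/\sqrt d$. This is Kashin's theorem; see Lyubarskii & Vershynin (2010).

**(F5)** Let $\mathcal A$ be maximal monotone on a Euclidean space, $\mathcal S$ linear and skew-symmetric, and $\mu>0$. Then $z\mapsto\mathcal A(z)+(\mathcal S+\mu)z+w$ has a unique zero, which is $(1/\mu)$-Lipschitz in $w$. This follows from Minty's theorem; see Rockafellar (1976).

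## B. Technical lemmas

**Lemma 1 (Modular sums).** *Let $K\ge2$ and $\gamma\in(0,\frac12]$. ECHO has two schedules under which, for all inputs, $\big|[W-\sum_i\alpha_i]\big|\le1/K$ with probability at least $1-1/K$.*

- *The plain schedule uses $O(\log(kK))$ slots and energy $O(K^3)$ per worker.*
- *The ramped schedule uses $O(\log(1/\gamma)\log k+\log K)$ slots and total energy $O\big(K^3k^\gamma(1+\sum_i|[\alpha_i]|)\big)$.*

We call a run under either schedule a *$K$-call*. Put $K_0=48^2$.

**Lemma 2 (Refinement).** *Let $0<\delta\le\eta\le Q$ and $K\ge K_0$. Suppose the workers hold reals $a_i$ and the server holds $m$. Using $O(1+\log(2Q/\delta)/\log K)$ $K$-calls with $|\alpha_i|\le|a_i|/(k\eta)$, the server computes $m'$ with $|m'-m|\le Q$. If $|m-\bar a|\le Q$, then $|m'-\bar a|\le\eta$ except with probability $(\delta/Q)^3$.*

**Lemma 3 (Scalar averaging).** *Let $\varepsilon,\gamma\in(0,\frac12]$. For real inputs, put $\kappa=\frac1k\sum_i|a_i|$. There is a protocol without downlink that uses $O(b\log k\log^2(1/\gamma))$ slots and expected energy $O(k^{2\gamma}nb(1+\kappa))$. If $\kappa\le1$, its mean squared error is at most $\varepsilon^2$.*

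For the lower bounds, partition the workers into $j$ clusters. The workers of cluster $i$ all hold the same random data $a_i$ and together spend expected energy $\mathcal E_i$. Write $a_{-i}$ for the data of the other clusters and $\mathbf h$ for all fading coefficients.

**Lemma 4 (Information and energy).**

*(a) For any joint law of the data and any informed protocol, $I(a_i;Y,\mathbf h\mid a_{-i})\le\mathcal E_i/2$.*

*(b) Suppose every cluster has at least $k/(2j)$ workers and the $a_i$ are independent and uniform on $[-1,1]^d$. If the protocol $\varepsilon$-averages, then $I(a_i;\hat a\mid a_{-i})\ge d\log\frac1{5j\varepsilon}$.*

**Lemma 5 (Influence).** *Let $j\ge2$ clusters have independent data. For any protocol with $T$ slots and energy at most $jPT$, where $1\le P\le j^B$,*
$$\frac1j\sum_{i=1}^jI(a_i;Y\mid a_{-i})\le C_B\,T\,\frac{\log(1+P\log j)}{\log j}.$$

## C. Proofs of the theorems

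### C.1 Proof of Theorem 1

**(i)** Take $j=\max\{1,\lfloor n/15\rfloor\}$ clusters of nearly equal size. By Lemma 4, the energy is at least $2jd\log\frac1{5j\varepsilon}$. If $n\ge15$, the logarithm is at least $b$. Otherwise it equals $\log\frac1{5\varepsilon}\ge b/4$. In both cases $j\ge n/30$.

**(ii)** If $k>\lceil4/\varepsilon^2\rceil$, keep a public random sample of that many workers. This adds root mean squared error at most $\varepsilon/2$ per coordinate. At most $5n^2$ workers remain. Apply Lemma 3 to each coordinate with parameters $\varepsilon/2$ and $\gamma/4$. ∎

### C.2 Proof of Theorem 2(i)

Let $j$ be the largest odd integer not exceeding $\min\{k,1/(4\varepsilon)\}$. Form $j$ clusters of $\lfloor k/j\rfloor$ workers, and give the remaining workers the zero function.

Independently for each coordinate $l$, draw $(a_{1,l},\dots,a_{j,l})$ uniformly among the sign vectors whose sum $s_l$ is $\pm1$. Cluster $i$ holds the function $-\langle a_i,\theta\rangle/\sqrt d$. Then $f(\theta)=-w\langle s,\theta\rangle/\sqrt d$ with $w\ge1/(2j)\ge2\varepsilon$. Hence $\mathbb E\langle s,\hat\theta\rangle\ge\sqrt d/2$.

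Let $D_i=\{l:a_{i,l}=s_l\}$. These are exactly the coordinates in which the other clusters sum to zero. Thus $a_{-i}$ determines $D_i$, and given $a_{-i}$, the signs $(a_{i,l})_{l\in D_i}$ are independent and uniform.

Put $m_{i,l}=\mathbb E[a_{i,l}\mid\hat\theta,a_{-i}]$. Conditional independence, Pinsker's inequality and Lemma 4(a) give
$$\mathbb E\sum_{l\in D_i}m_{i,l}^2\le2I(a_i;\hat\theta\mid a_{-i})\le\mathcal E_i .$$
Each coordinate belongs to exactly $(j+1)/2$ of the sets $D_i$. Since $\|\hat\theta\|\le1$,
$$\frac{j\sqrt d}4\le\sum_i\mathbb E\sum_{l\in D_i}a_{i,l}\hat\theta_l=\sum_i\mathbb E\sum_{l\in D_i}m_{i,l}\hat\theta_l\le\sum_i\sqrt{\mathcal E_i}.$$
By Cauchy–Schwarz, $\sum_i\mathcal E_i\ge jd/16$. ∎

### C.3 Proof of Theorem 2(ii)

**Averaging vectors.** Let the workers hold $g_i\in\mathbb R^d$, let $D>0$ and $\zeta\le\frac12$ be public, and put $\kappa=\frac1{kD}\sum_i\|g_i\|$. Apply Lemma 3, with $\gamma=1/(2+\log k)$, to the rescaled coefficients from (F4). Since $nb\le1/\varepsilon$ in that lemma, we obtain the following.

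> **(V)** If $\kappa\le1$, the server learns $\bar g$ with root mean squared error $\zeta D$. For every $\kappa$, the energy is $O(d(1+\kappa)/\zeta)$ and the number of slots is $O(d\log(1/\zeta)\log^2k)$.

Repeat (V) $O(\Lambda)$ times at accuracy $\zeta/6$. Return an estimate within $2\zeta D/3$ of more than half of the estimates, or any estimate if there is none. When $\kappa\le1$, the error is at most $\zeta D$ except with probability $\varepsilon^{C_1}$, for a constant $C_1$ of our choice. We first assume that all these averagings succeed.

**Instances.** Write $z=(\theta,y_1,\dots,y_k)$, with $\|z\|^2=\|\theta\|^2+\frac1k\sum_i\|y_i\|^2$. The first block of every such vector is public, and worker $i$ stores block $i$. Define
$$\mathcal A(z)=\big(N_{\mathbb B}(\theta),\partial f_1^*(y_1),\dots,\partial f_k^*(y_k)\big),\qquad\mathcal Sz=(\bar y,-\theta,\dots,-\theta),$$
where $N_{\mathbb B}$ is the normal cone and $f_i^*$ the convex conjugate. Then $\mathcal A$ is maximal monotone, and $\mathcal S$ is skew-symmetric with norm at most $1$.

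An *instance* $(\mu,z_0,w)$ asks for the zero $z^\star$ of
$$F(z)=\mathcal A(z)+(\mathcal S+\mu)(z-z_0)+w .$$
We can *move the anchor* from $z_0$ to $z'$ by adding $(\mathcal S+\mu)(z'-z_0)$ to $w$. This needs one average, of the $y$-blocks of $z'-z_0$. An error $e$ in that average adds $(e,0)$ to $F$. By (F5), it moves the zero by at most $\|e\|/\mu$.

**The recursion.** Put
$$r=\lceil e^{\sqrt\Lambda}\rceil,\qquad\rho=8r,\qquad q=\lceil r\log(2\rho)\rceil,\qquad\mu_j=\rho r^{-j}.$$
We construct procedures $\mathrm{Solve}_j$. Given an instance with $\mu=\mu_j$ and a public radius $D\ge\|z^\star-z_0\|$, the procedure returns a point within $D/\rho$ of $z^\star$.

$\mathrm{Solve}_0$ returns the zero of $\mathcal A(z)+\rho(z-z_0)+w$. This separates across blocks and needs no transmission. The omitted term $\mathcal S(z^\star-z_0)$ has norm at most $D$, so (F5) bounds the error by $D/\rho$.

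For $j\ge1$, write $\mu=\mu_j$ and $\mu'=\mu_{j-1}=r\mu$. Starting from $z_0$, $\mathrm{Solve}_j$ takes $q$ approximate proximal steps. The exact step from $z_t$ is the zero $z_t^+$ of $F(z)+(\mu'-\mu)(z-z_t)$. Since $F$ is $\mu$-strongly monotone,
$$\|z_t^+-z^\star\|\le(1-1/r)\|z_t-z^\star\| .$$
Moreover, $z_t^+$ solves the instance $\big(\mu',z_0,w+(\mu'-\mu)(z_0-z_t)\big)$.

Assume inductively that $\|z_t-z^\star\|\le D$, so that $\|z_t^+-z_0\|\le2D$. We approximate $z_t^+$ as follows.

1. Run $\mathrm{Solve}_{j-1}$ on this instance with radius $2D$. It returns $z'$ with $\|z'-z_t^+\|\le2D/\rho$, and hence $\|z'-z_0\|\le3D$.
2. Move the anchor of this instance to $z'$, with averaging error at most $\mu'D/\rho^2$. Its zero moves by at most $D/\rho^2$.
3. Run $\mathrm{Solve}_{j-1}$ again with radius $3D/\rho$, and call the result $z_{t+1}$.

Then $\|z_{t+1}-z_t^+\|\le4D/\rho^2\le D/r$, which maintains the induction. After $q$ steps,
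$$\|z_q-z^\star\|\le e^{-q/r}D+4rD/\rho^2\le D/\rho .$$

**The outer loop.** Let $J$ be the least index with $\mu:=\mu_J\le\varepsilon/8$. Start with the instance $(\mu,0,0)$ and radius $D=2$. This radius is valid because all blocks of a point in the domain of $\mathcal A$ lie in $\mathbb B$.

Repeat the following until $D\le\varepsilon/4$. Run $\mathrm{Solve}_J$, move the anchor to its output with averaging error at most $\mu D/4$, and halve $D$. The move has length at most $2D$. The new radius is valid because $1/\rho+1/4\le1/2$. Output the first block of the last anchor.

The errors of these moves sum to a vector $e$ with $\|e\|\le\mu$. The last instance therefore asks for the zero of $\mathcal A(z)+(\mathcal S+\mu)z+(e,0)$. The first block $\theta^\star$ of this zero minimizes over $\mathbb B$ the function
$$\frac1k\sum_if_i^\mu(\theta)+\frac\mu2\|\theta\|^2+\langle e,\theta\rangle,\qquad f_i^\mu(\theta)=\max_y\Big\{\langle y,\theta\rangle-f_i^*(y)-\frac\mu2\|y\|^2\Big\}.$$
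Since $f_i-\mu/2\le f_i^\mu\le f_i$, we get $f(\theta^\star)-\min_{\mathbb B}f\le3\mu$. The output has suboptimality at most $3\mu+\varepsilon/4\le5\varepsilon/8$.

**Cost.** Step 2 at level $j$ has relative accuracy $\mu'/(3\rho^2)=1/(24r^j)$, so it costs energy $O(d\Lambda r^j)$. It occurs $q(2q)^{J-j}$ times in one run of $\mathrm{Solve}_J$. As $r\le2q$, that run costs $O(d\Lambda Jq(2q)^J)$. This also dominates the outer move of the anchor.

There are $O(\Lambda)$ runs. Furthermore, $r^J\le64r^2/\varepsilon$, $J=O(\sqrt\Lambda)$, and $2q\le Cr\log r$. The total energy is thus at most $(d/\varepsilon)\exp(C\sqrt\Lambda\log\Lambda)$. There are $O(\Lambda(2q)^J)$ averagings, which gives the bound on slots.

**Failures.** Every anchor and iterate is either $0$ or an output of $\mathrm{Solve}_0$. The averaged vectors therefore have norm at most $2$, even after a failure. All radii are deterministic and at least $c\varepsilon\rho^{-J}\ge\varepsilon^{C}$.

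By (V), each of the at most $\varepsilon^{-C}$ averagings has conditional expected energy at most $d\varepsilon^{-C}$ per repetition. For large $C_1$, failures add $O(d)$ to the expected energy and at most $\varepsilon/4$ to the expected suboptimality. ∎

### C.4 Proof of Theorem 2(iii)

Let $J=\lceil\log_2N\rceil+1$, and let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Use (V) to obtain an estimate $\hat g_0$ of $\nabla f(\theta_0)$. For $t\ge1$, obtain $\hat g_t$ by adding to $\hat g_{t^-}$ an estimate of the average of $\nabla f_i(\theta_t)-\nabla f_i(\theta_{t^-})$. These differences have norm at most $L\|\theta_t-\theta_{t^-}\|$, which is public.

Make each estimate with root mean squared error at most $\varepsilon/(2J)$. Each $\hat g_t$ sums at most $J$ estimates, so $\mathbb E\|\hat g_t-\nabla f(\theta_t)\|^2\le\varepsilon^2/4$.

Set $\theta_{t+1}=\theta_t-\hat g_t/(2L)$. Smoothness gives
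$$\|\nabla f(\theta_t)\|^2+\tfrac12\|\hat g_t\|^2\le4L\big(f(\theta_t)-f(\theta_{t+1})\big)+\|\hat g_t-\nabla f(\theta_t)\|^2 .$$
The right sides have expected sum at most $N\varepsilon^2$. This proves the accuracy claim, and also gives $L\sum_t\mathbb E\|\theta_{t+1}-\theta_t\|\le N\varepsilon$.

Each step lies in at most $J$ of the intervals from $t^-$ to $t$. By (V), the energy is at most
$$Cd\Big(N+\frac{JG}\varepsilon+\frac{JL}\varepsilon\sum_t\mathbb E\|\theta_t-\theta_{t^-}\|\Big)\le Cd\,(J^2N+JG/\varepsilon).\qquad∎$$

### C.5 Proof of Theorem 3

Both upper bounds apply Lemma 2 once per coordinate, with $m=0$, $Q=1$ and $\eta=\delta=\varepsilon/4$. The mean squared error of this step is at most $\eta^2+4\eta^3\le\varepsilon^2/4$.

**(i)** Subsample to $O(\varepsilon^{-2})$ workers as in C.1. Use ramped calls with $\gamma=\min\{\frac12,\frac{B-1}6\}$ and $K=K_0\varepsilon^{-\gamma}$. There are $O(1)$ calls per coordinate. Each has $O(\log(1/\varepsilon))$ slots and energy $O(\varepsilon^{-1-5\gamma})$, which fits the budget for small $\varepsilon$.

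For the converse, take $j=\lfloor\varepsilon^{-1/2}/5\rfloor\le k$ nearly equal clusters, and pad the protocol to $\max\{T,d\}$ slots. For small $\varepsilon$, Lemma 5 applies with $P=\varepsilon^{-B}\le j^{3B}$. Together with Lemma 4(b), it gives
$$\tfrac d2\log(1/\varepsilon)\le C_B\max\{T,d\}.$$
For small $\varepsilon$, the maximum must be $T$.

**(ii)** Use plain calls with $K=K_0(1+P\log k)^{1/3}$. A call has $O(\log k)$ slots and costs each worker energy $O(P\log k)$. Padding it with $O(\log k)$ idle slots meets the power constraint. Since $\log K=O(\log(1/\varepsilon))$, there are $O(\log(1/\varepsilon)/\log K)$ calls per coordinate.

For the converse, apply Lemmas 4(b) and 5 with $j=k$, and note that $\log\frac1{5k\varepsilon}\ge\frac12\log\frac1\varepsilon$. ∎

## D. Proofs of the technical lemmas

### D.1 Proof of Lemma 1

**Two moment bounds.** For every real $w$,
$$|1-w|^{1/2}\le1-\frac w2-\frac{w^2}{16}+\frac{w^4}2 .$$
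For $|w|\le\frac12$, this follows from Taylor's theorem. For other $w\le1$, use $\sqrt{1-w}\le1-w/2$. For $w>1$, use $\sqrt{w-1}\le w/2$ and $w-1\le w^2/4$.

Hence, for standard Gaussian $h$ and $0<u\le1/7$,
$$\mathbb E|1-uh|^{1/2}\le1-\frac{u^2}{32},\qquad\mathbb E|1-uh|=1+2\mathbb E(uh-1)_+\le1+e^{-1/(2u^2)}. \tag{2}$$
Reduction modulo $1$ never increases an absolute value. A slot with step $u$ and cap $\beta$ therefore multiplies $|e_i|$ by at most $|1-u'h|$, where $u'=u\min\{1,\beta/|e_i|\}$.

Take $M=0$ for the plain schedule and $M=\lceil\log_2k\rceil$ for the ramped one. Put
$$\sigma^2=\frac1{8K^3},\qquad B_i=2^{\gamma M}\big(|[\alpha_i]|+2^{-M}\big),$$
and let $C_0$ be a large universal constant.

**The ramp.** For $m=M,M-1,\dots,1$, put $w_m=\min\{m+1,1/\gamma\}\ge2$. Run $S_m=\lceil64/u_m^2\rceil$ slots with
$$u_m^2=\frac1{100\log w_m},\qquad\beta=2^{-m},\qquad A^2=C_0\,2^{m/2}/\sigma^2 .$$
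The ramp has $O(M\log(1/\gamma))$ slots.

By (2), level $m$ multiplies $\mathbb E|e_i|$ by at most $\exp(S_mw_m^{-50})\le\exp(w_m^{-2})$. Since $\sum_mw_m^{-2}\le1+\gamma^2M$, we have $\mathbb E|e_i|\le3B_i$ throughout the ramp.

Let $V=\mathbb E|e_i|^{1/2}$ and $\lambda=u_m^2/32$. Below the cap, the conditional half-moment contracts by $1-\lambda$. Above the cap it does not increase, and there $|e_i|^{1/2}\le2^{m/2}|e_i|$. One slot thus gives
$$V_{\rm new}\le(1-\lambda)V+\lambda\cdot3B_i2^{m/2}.$$
The whole level gives $V_{\rm end}\le e^{-2}V_{\rm start}+3B_i2^{m/2}$. Initially $V\le2^{M/2}B_i$. By induction, $V\le4B_i2^{m/2}$ after level $m$. So $V\le6B_i$ at the end of the ramp, also when $M=0$.

Level $m$ costs worker $i$ energy at most $S_mu_m^2A^2\,2^{-m}\cdot3B_i$. These terms sum to $O(B_i/\sigma^2)$. The noise variance that the ramp adds to (1) is $\sum_mS_m2^{-m/2}\sigma^2/C_0\le\sigma^2/2$.

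**The final phase.** Let $\vartheta=1-1/1568$. Run slots $s=0,\dots,S-1$ with $u=1/7$, no cap, and $A_s^2=C_0\vartheta^{-s/2}/\sigma^2$. By (2), after $s$ of these slots,
$$\mathbb Ee_i^2\le\mathbb E|e_i|^{1/2}\le6B_i\vartheta^s .$$
This phase also costs energy $O(B_i/\sigma^2)$ and adds noise variance at most $\sigma^2/2$. The stated energy bounds follow from the definition of $B_i$.

By Chebyshev's inequality, the noise in (1) exceeds $1/(2K)$ in absolute value with probability at most $4K^2\sigma^2=1/(2K)$. By subadditivity of the square root and Markov's inequality,
$$\Pr\Big(\sum_i|e_i|>\frac1{2K}\Big)\le6\sqrt{2K}\,\vartheta^S\sum_iB_i .$$
Since $\sum_iB_i\le3k^2$, this is at most $1/(2K)$ for $S=O(\log(kK))$. ∎

### D.2 Proof of Lemma 2

Let $\nu=\lceil5+24\log(2Q/\delta)/\log K\rceil$. We first find multipliers $g_1,\dots,g_\nu\in[0,1/\eta]$ such that
$$\eta\le|x|\le2Q\ \Longrightarrow\ |[g_sx]|>2/K\text{ for more than half of the indices }s. \tag{3}$$

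Choose them independently and uniformly. For fixed $x\ge\eta$, the product $g_sx$ is uniform on an interval of length at least $1$, so $\Pr(|[g_sx]|\le3/K)\le12/K$. This event occurs for at least half of the indices with probability at most $2^\nu(12/K)^{\nu/2}\le K^{-\nu/4}$.

An $(\eta/K)$-net of the interval from $\eta$ to $2Q$ has at most $2QK/\eta<K^{\nu/4}$ points. A union bound gives multipliers that work on the net with threshold $3/K$. They satisfy (3).

In call $s$, use $\alpha_i=g_sa_i/k$ and denote the result by $W_s$. Call a number $x$ *consistent* if $|[W_s-g_sx]|\le1/K$ for at least $3\nu/4$ indices. Output a consistent number within $Q$ of $m$, or $m$ if there is none.

The calls are independent given the inputs. Thus $\bar a$ is consistent except with probability
$$2^\nu K^{-\nu/4}\le K^{-\nu/8}\le(\delta/Q)^3 .$$
Two consistent numbers within $Q$ of $m$ share at least $\nu/2$ such indices. By (3), they differ by less than $\eta$. ∎

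### D.3 Proof of Lemma 3

Put $R_0=n$, $R_l=\sqrt{R_{l-1}}$ and $Q_l=R_l/n$. Let $L$ be the first index with $R_L\le4n^\gamma$. Then $L\le\lceil\log_2(1/\gamma)\rceil$, and $R_{l-1}\ge2R_l$ for $1\le l\le L$.

Start from $m=0$. Apply Lemma 2 repeatedly, with $\delta=\varepsilon$, ramped calls, and
$$(Q,\eta,K)=\begin{cases}(Q_{l-1},\,Q_l,\,K_0R_l^{1/6})&\text{in stage }l=1,\dots,L,\\(Q_L,\,\varepsilon,\,K_0R_L^{1/3})&\text{in stage }L+1.\end{cases}$$
Each stage makes $O(b)$ calls, which gives the number of slots. No transmission depends on the server's estimates.

In stage $l\le L$, we have $\sum_i|[\alpha_i]|\le\kappa n/R_l$. A call therefore costs $O(k^\gamma nR_l^{-1/2}(1+\kappa))$, and these costs sum geometrically. In the last stage, $\sum_i|[\alpha_i]|\le\min\{k,\kappa/\varepsilon\}\le n(1+\kappa)$ and $K^3=O(n^\gamma)$. This proves the energy bound.

Suppose $\kappa\le1$, so that $|\bar a|\le Q_0$. If no stage fails, the error is at most $\varepsilon$. If the first failure occurs at radius $Q_l$, the final error is at most $3Q_l$, because the radii at least halve. Since $Q_L\ge1/n\ge\varepsilon$, the mean squared error is at most
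$$\varepsilon^2+\sum_{l=0}^L9Q_l^2(\varepsilon/Q_l)^3\le19\varepsilon^2 .$$
Replace $\varepsilon$ by $\varepsilon/5$. This changes $n$ and $b$ by at most constant factors. ∎

### D.4 Proof of Lemma 4

**(a)** Let $U_t$ be the contribution of cluster $i$ to $Y_t$. The current coefficients are centered and independent of the current symbols, so $\sum_t\mathbb EU_t^2=\mathcal E_i$. Given $(Y_{<t},\mathbf h,a_{-i})$, the contributions of all other clusters are known. Since $\mathbf h$ is independent of the data,
$$I(a_i;Y,\mathbf h\mid a_{-i})\le\sum_t\big(\mathsf h(U_t+Z_t)-\mathsf h(Z_t)\big)\le\sum_t\tfrac12\log(1+\mathbb EU_t^2)\le\mathcal E_i/2 .$$

**(b)** From $\hat a$ and $a_{-i}$, one can estimate $a_i$ with mean squared error at most $d(2j\varepsilon)^2$. The Gaussian maximum-entropy bound gives
$$I(a_i;\hat a\mid a_{-i})\ge d\log2-\frac d2\log\big(2\pi e(2j\varepsilon)^2\big)\ge d\log\frac1{5j\varepsilon}.\qquad∎$$

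### D.5 Proof of Lemma 5

Constants may depend on $B$. For bounded $j$, Lemma 4(a) suffices, so assume that $j$ is large. Put $\ell=\log j$. Relabel the clusters by a uniformly random permutation, on which all information quantities are conditioned. The quantity to bound is then $\mathcal I=I(a_1;Y\mid a_{-1})$.

Split the noise into independent Gaussian parts, $Z_t=Z_t^\circ+\sum_iZ_{t,i}$, with variances $\frac12$ and $\frac1{2j}$. For cluster $i$, define:

- $\Omega_i$ as its data, its fading coefficients and $(Z_{t,i})_t$;
- $U_{t,i}$ as its contribution to $Y_t$, including $Z_{t,i}$;
- $v_{t,i}$ as $\frac1{2j}$ plus the sum of its squared symbols in slot $t$.

The $\Omega_i$ are independent, and $U_i\in\mathbb R^T$ is a function of $(\Omega_i,Y)$. For a set $S$ of clusters, write $U_S$ and $v_{t,S}$ for the sums over $S$. Given the data and everything before slot $t$, the variable $U_{t,S}$ has law $\mathcal N(0,v_{t,S})$.

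**Step 1: choosing a group size.** Let $\lambda(g)=\sum_t\mathbb E\log v_{t,S}$ for $|S|=g$. This function is nondecreasing, and
$$-T\log(2j)\le\lambda(g)\le T\log(j(P+1)).$$
So some power of two $g$ between $j^{1/8}$ and $j^{1/4}$ has $\lambda(2g)-\lambda(g)\le CT$. Now
$$\log(v+v')\ge\tfrac12(\log v+\log v')+\tfrac12|\log v-\log v'| .$$
Hence disjoint sets $S,S'$ of size $g$ satisfy
$$\sum_t\mathbb E|\log v_{t,S}-\log v_{t,S'}|\le CT. \tag{4}$$

**Step 2: near-independence.** Take disjoint groups $S_0,\dots,S_M$ of size $g$, where $M=\lfloor\sqrt j\rfloor$ and $1\in S_0$. Take a further disjoint set $F$ of $\lceil j/\ell^2\rceil$ clusters. Put $Z'_t=\sum_{i\in F}Z_{t,i}$, which has variance $\eta\ge1/(2\ell^2)$.

These sets contain at most $2j/\ell^2$ clusters. Also,
$$I(\Omega;Y)=\mathsf h(Y)-\mathsf h(Z^\circ)\le\tfrac T2\log(2(1+jP)).$$
By (F1),
$$\Delta:=I(\Omega_{S_0\cup\dots\cup S_M\cup F};Y)\le CT/\ell .$$

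Let $r_t^2$ be $v_{t,S_0}$ rounded up to the form $2^{p_t}/(2j)$, with $p_t$ a nonnegative integer. Then $H(r)\le\sum_t(1+\mathbb Ep_t)\le CT\ell$. Define
$$\mathcal C=\big(Y,\ r,\ (a_i)_{i\in S_1\cup\dots\cup S_M}\big).$$

Let $\Xi_l$ consist of the fading and noise parts of group $S_l$, and let $\Xi=(\Xi_1,\dots,\Xi_M,Z')$. Its components are independent of each other, of all data, and of $\Omega_{S_0}$. Since $r$ is a function of $(\Omega_{S_0},Y)$,
$$I(\Xi;\mathcal C,\Omega_{S_0})\le\Delta. \tag{5}$$
By independence of the data and symmetry within $S_0$,
$$I(a_1;\mathcal C)\le\frac1gI(a_{S_0};\mathcal C)\le\frac{\Delta+H(r)}g\le CT/\ell. \tag{6}$$

**Step 3: reduction to an entropy increment.** Fix $1\le m\le M$. Put $N=Z'+\sum_{l=1}^mU_{S_l}$ and $O=U_1+N$.

Let $X=(\Omega_1,\Omega_{S_1},\dots,\Omega_{S_m},Z')$. Let $X'$ consist of all remaining $\Omega_i$, omitting the noise parts of $F$. Then $X$ and $X'$ are independent. The density of $Y$ at $y$, given both, has the form
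$$\varphi\big(y-O(X,y)-O'(X',y)\big),$$
where $\varphi$ is the density of $Z^\circ$. Hence $X$ and $X'$ are conditionally independent given $(Y,O)$, and so $\mathcal I\le I(a_1;O,\mathcal C)$.

Since $N$ is a function of $(\Xi,\mathcal C)$, inequality (5) gives $I(N;\Omega_1\mid\mathcal C)\le\Delta$. Together with (6),
$$\mathcal I\le I(a_1;\mathcal C)+I(\Omega_1;O\mid\mathcal C)\le\mathsf h(O\mid\mathcal C)-\mathsf h(N\mid\mathcal C)+CT/\ell. \tag{7}$$

Let $G=(r_t\xi_t)_t$, where $\xi$ is a fresh standard Gaussian vector. Define
$$\Psi(\tau)=\mathsf h(N+\sqrt\tau G\mid\mathcal C),\qquad\Phi(\tau)=\mathsf h(U_{S_1}+\sqrt\tau G\mid\mathcal C).$$
The function $\Phi$ does not depend on $m$. By symmetry, it is unchanged if $S_1$ is replaced by any of $S_2,\dots,S_M$. Set
$$q=\lceil\log_2(P\ell^4)\rceil,\qquad\tau_1=\ell/g\le1,\qquad\tau_0=2^{-q}\tau_1 .$$

*Noise at scale $\tau_1$ masks cluster $1$.* Since $r_t$ is determined before slot $t$, symmetry within $S_0$ gives $\mathbb E[U_{t,1}^2/r_t^2]=\mathbb E[v_{t,1}/r_t^2]\le1/g$. Therefore
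$$\begin{aligned}\mathsf h(O\mid\mathcal C)-\Psi(\tau_1)&\le I(U_1;U_1+N+\sqrt{\tau_1}G\mid\mathcal C)\\&\le I(U_1;N\mid\mathcal C)+I(U_1;U_1+\sqrt{\tau_1}G\mid\mathcal C,N)\\&\le\Delta+\frac T{2\tau_1g}\le CT/\ell .\end{aligned}$$

*Noise at scale $\tau_0$ is masked by $Z'$.* We have $\sum_t\mathbb Er_t^2\le4gPT$. By (5) and the maximum-entropy bound,
$$\begin{aligned}\Psi(\tau_0)-\Psi(0)&\le I(\xi;Z'+\sqrt{\tau_0}G\mid\mathcal C,\Xi_1,\dots,\Xi_M)\\&\le\mathsf h(Z'+\sqrt{\tau_0}G)-\mathsf h(Z')+\Delta\\&\le\frac{4gPT\tau_0}{2\eta}+\Delta\le CT/\ell .\end{aligned}$$

Substituting both bounds into (7),
$$\mathcal I\le\Psi(\tau_1)-\Psi(\tau_0)+CT/\ell. \tag{8}$$

**Step 4: from many groups to one.** Given $r$, let $G',G_1,\dots,G_m$ be independent copies of $G$. Put $\tilde U_l=U_{S_l}+\sqrt{\tau/m}\,G_l$. Then
$$\Psi(2\tau)-\Psi(\tau)=I\Big(G';\,Z'+\sum_{l\le m}\big(\tilde U_l+\tfrac{\sqrt\tau}mG'\big)\,\Big|\,\mathcal C\Big).$$
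Revealing the summands separately bounds this by
$$\mathsf h\big(Z',(\tilde U_l+\tfrac{\sqrt\tau}mG')_l\mid\mathcal C\big)-\mathsf h\big(Z',(\tilde U_l)_l\mid\mathcal C\big).$$
Apply subadditivity to the first term, and (F2) with (5) to the second. Then use concavity (F3):
$$\begin{aligned}\Psi(2\tau)-\Psi(\tau)&\le m\Big(\Phi\big(\tfrac\tau m+\tfrac\tau{m^2}\big)-\Phi\big(\tfrac\tau m\big)\Big)+\Delta\\&\le2\Big(\Phi\big(\tfrac\tau m\big)-\Phi\big(\tfrac\tau{2m}\big)\Big)+\Delta .\end{aligned}$$
Sum over $\tau=\tau_0,2\tau_0,\dots,\tau_1/2$ and use (8). For every $m\le M$,
$$\mathcal I\le2\Big(\Phi\big(\tfrac{\tau_1}{2m}\big)-\Phi\big(\tfrac{\tau_0}{2m}\big)\Big)+CTq/\ell. \tag{9}$$

**Step 5: fading bounds the total increase of $\Phi$.** Write $\Xi_{1,t}$ for the part of $\Xi_1$ in slot $t$. Given $(\mathcal C,\Xi_{1,<t})$, the symbols of group $S_1$ in slot $t$ are fixed. Thus $U_{t,S_1}$ is a linear function of $\Xi_{1,t}$. It would have law $\mathcal N(0,v_{t,S_1})$ if $\Xi_{1,t}$ had its unconditional law.

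By data processing, the expected divergence of its conditional law from that Gaussian is at most $I(\Xi_{1,t};\mathcal C\mid\Xi_{1,<t})$. These terms sum to at most $\Delta$ by (5). Entropy equals cross-entropy minus divergence, so
$$\Phi(0)\ge\sum_t\mathsf h(U_{t,S_1}\mid\mathcal C,\Xi_{1,<t})\ge\tfrac12\sum_t\mathbb E\log(2\pi v_{t,S_1})-\Delta .$$

For an upper bound, take the cross-entropy with independent Cauchy laws of scales $r_t$. Jensen's inequality, conditional on the data and everything before slot $t$, gives
$$\Phi(1)\le\sum_t\mathbb E\Big(\log(\pi r_t)+\log\big(2+v_{t,S_1}/r_t^2\big)\Big).$$
Since $v_{t,S_0}\le r_t^2\le2v_{t,S_0}$, inequality (4) yields
$$\Phi(1)-\Phi(0)\le CT. \tag{10}$$

**Step 6: choosing the number of groups.** Let $m$ range over the numbers $1,2^q,2^{2q},\dots$ that are at most $M$. There are at least $c\ell/q$ of them. The corresponding intervals from $\tau_0/(2m)$ to $\tau_1/(2m)$ have disjoint interiors and lie in $(0,1]$.

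By (10), $\Phi$ increases by at most $CTq/\ell$ on one of these intervals. For that $m$, inequality (9) gives $\mathcal I\le CTq/\ell$. Finally, $q=O(\log(1+P\log j))$. ∎
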